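# Sparse Additive Subspace Clustering without Dual Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the deterministic and stochastic detection theorems of Yuan & Li [11] for Sparse Additive Subspace Clustering (SASC). The proof rests on one exchange: replacing every regressor from a wrong cluster by its projection onto the regressors of the right cluster lowers the grouped Lasso objective. Checking this takes one expanded square and one triangle inequality, with no subgradient, optimality system or dual certificate. The printed statements need some corrections, which we make explicit and justify by examples. The bounds on the regularization parameter are kept.

## 1 Introduction

Subspace clustering asks for a partition of data according to the subspaces near which they lie. Sparse Subspace Clustering [2] regresses each point on the others and links it to the points that the regression selects. SASC [11] extends this method to nonlinearly distorted data by expanding each point in $q$ basis functions. Its main guarantee is that every point receives a link and that no link joins different clusters. This note gives an elementary proof of that guarantee.

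### 1.1 Problem Setup and Motivation

The indices of $n$ points $y_i\in\mathbb R^p$ are partitioned into clusters $T_1,\dots,T_K$. Point $i$ contributes a block $\Psi_i=[\psi_{i1},\dots,\psi_{iq}]$ of columns to a matrix $\Psi\in\mathbb R^{p\times nq}$. The additive self-expressive model is

$$\psi_{i\ell}=\Psi\bar\beta^{i\ell}+\varepsilon_{i\ell},\tag{1}$$

where $\bar\beta^{i\ell}$ is supported on the cluster of $i$ and $\bar\beta^{i\ell}_{i\ell}=0$. Given $\lambda>0$, SASC computes

$$\hat\beta^{i\ell}\in\arg\min_{\beta:\ \beta_{i\ell}=0}\ \frac1{2p}\|\psi_{i\ell}-\Psi\beta\|^2+\lambda\sum_{j=1}^n\|\beta_j\|,\qquad w_{ij}=\Big(\sum_{\ell,t}(\hat\beta^{i\ell}_{jt})^2\Big)^{1/2}.\tag{2}$$

Minimizers need not be unique, and our results hold for every choice of them.

**Definition 1 (Additive Subspace Detection Property [11]).** *The property holds if $w_{ij}=0$ whenever $i$ and $j$ lie in different clusters, and each $i$ has some $j\ne i$ with $w_{ij}\ne0$.*

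The harder requirement is the first. It is usually proved by analyzing the optimality conditions of (2). It is enough, however, to show that any coefficient vector using a wrong cluster can be improved.

### 1.2 Our Contribution

We exhibit a linear map that makes this improvement. The resulting inequality, Lemma 1(a), holds at every coefficient vector, so its proof requires no description of the minimizers. A perturbation along one line gives the second requirement of Definition 1. The stochastic theorem follows from the deterministic one by a tail bound.

The statements in [11] need care in five places. Three concern conventions: deleting the response column, orienting a matrix norm, and requiring $j\neq i$ (Remark 1). The fourth is the meaning of "sufficiently large $p$" (Remark 4). The fifth is that the printed probability $1-n\eta$ is false for very large $q$. We prove it up to a logarithmic factor from where it fails, and give a second bound valid for all $q$ (Remark 3).

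### 1.3 Notation and Outline

**Notation.** Coordinates $(j,t)$ are always grouped by $j$, including in subvectors, and $\|\cdot\|$ is the Euclidean norm. As in [11], $\|x\|_{G,2}=\sum_j\|x_j\|$ and $\|x\|_{G,\infty}=\max_j\|x_j\|$, so that

$$|\langle x,y\rangle|\le\|x\|_{G,2}\|y\|_{G,\infty}.$$

For a matrix, $\|H\|_{G,\infty}$ is the largest $\|\cdot\|_{G,2}$ norm of a row. We also use the operator norm $\kappa(M)=\max_{b\ne0}\|Mb\|_{G,2}/\|b\|_{G,2}$. Standard basis vectors are written $e_s$.

**Outline.** We compare earlier arguments in §2, state the theorems in §3, give the examples behind the corrections in §4, and conclude in §5. Appendices A and B contain the complete proofs. Appendix C treats a second reading of the stochastic theorem.

## 2 Prior Work

Yuan & Li derive their theorems from two grouped Lasso lemmas. The proofs of these are in supplementary material that we have not seen, so we compare with published proofs of such lemmas.

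The standard method is the primal-dual witness of Wainwright [9]. One solves a restricted problem, extends its subgradient, checks strict dual feasibility, and then shows that the certificate constrains every other minimizer. Lee *et al.* [3] develop this method for general penalties, Wang & Xu [10] use dual certificates for noisy subspace clustering, and the approach remains in current use [4]. For $q=1$, the threshold in condition (i) below is Tropp's correlation condition [7, Lemma 6], whose proof also starts from a restricted minimizer and its subgradient.

The shortest earlier argument we know is that of van de Geer & Bühlmann [8, Lemmas 6.1 and 6.2], written there for the noiseless Lasso. They obtain the Karush–Kuhn–Tucker equations by subdifferential calculus, eliminate the active block, and pair the result with the inactive coefficients. They then use the sign relation of the subgradient and the positivity of a Schur complement. In effect, this differentiates the objective in the direction of our exchange. We take the whole step, which makes the equations and the elimination unnecessary and handles noise and groups at once.

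The idea of mapping a competing representation through the pseudoinverse of the correct columns comes from Tropp's analysis of noiseless basis pursuit [6], extended to blocks by Eldar *et al.* [1]. Slawski & Hein [5] use the same orthogonal splitting for non-negative least squares. Our observation is that, in the noisy penalized problem, the cost of this map is bounded by exactly the quantity in condition (i). The error bound in Lemma 1(b) and the tail estimates in Appendix B are standard.

## 3 Subspace Detection by Exchange

### 3.1 The Regression Problems

Fix $(i,\ell)$ with $i\in T_k$, and put $z=\psi_{i\ell}$ and $\varepsilon=\varepsilon_{i\ell}$. Let $A$ be $\Psi_{T_k}$ with the column $(i,\ell)$ deleted, and let $B=\Psi_{T_k^c}$. Then (1) reads $z=A\bar a+\varepsilon$, and (2) is the unconstrained minimization of

$$F(a,b)=\frac1{2p}\|z-Aa-Bb\|^2+\lambda\|a\|_{G,2}+\lambda\|b\|_{G,2}.$$

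As in [11], the hypotheses presuppose an invertible Gram matrix. Define

$$H=\Big(\frac1pA^\top A\Big)^{-1},\qquad M=(A^\top A)^{-1}A^\top B,\qquad Q=I-A(A^\top A)^{-1}A^\top.$$

All of these objects depend on $(i,\ell)$. The matrix $Q$ is an orthogonal projection, and

$$QA=0,\qquad B=AM+QB.\tag{3}$$

The exchange is the map $(a,b)\mapsto(a+Mb,0)$.

### 3.2 Theoretical Analysis

**A Deterministic Analysis.** We begin with Theorem 1 of [11].

**Theorem 1.** *Let $\delta\in(0,1)$, and suppose $\kappa(M)\le1-\delta$ for all $(i,\ell)$. Suppose that for every $i$:*

*(i) for all $\ell$,*
$$\lambda>\frac{\|B^\top Qz\|_{G,\infty}}{p\delta};$$

*(ii) for some $\ell$, some $t$, and some $j\ne i$ in the cluster of $i$,*
$$\lambda<\frac{|\bar\beta^{i\ell}_{jt}|}{\|H\|_{G,\infty}}-\Big\|\frac1pA^\top\varepsilon\Big\|_{G,\infty}.$$

*Then the additive subspace detection property holds.*

Appendix A contains the proof.

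*Remark 1.* We have fixed three conventions.

- **The response column is deleted**, as the constraint in (2) requires. Suppose one keeps $X=\Psi_{T_k}$ in place of $A$. Then $(X^\top X/p)^{-1}(X^\top\varepsilon/p)=e_{i\ell}-\bar\beta^{i\ell}_{T_k}$, so $|\bar\beta^{i\ell}_{jt}|\le\|(X^\top X/p)^{-1}\|_{G,\infty}\|X^\top\varepsilon/p\|_{G,\infty}$. Condition (ii) then forces $\lambda<0$, and the theorem holds vacuously.
- **Incoherence is measured by $\kappa$.** For $q=1$ this is the largest absolute column sum of $M$, which is the condition of [9] that Yuan & Li cite. Their notation, read literally, gives row sums. Example 1 shows that row sums do not suffice, and that $\kappa$ is the smallest norm for which their support lemma is true.
- **Condition (ii) has $j\ne i$**, as the proof in [11] presupposes. Example 2 shows that this is needed.

*Remark 2.* The exchange also controls inexact solutions. By Lemma 1(a), every $(a,b)$ satisfies $\|b\|_{G,2}\le(F(a,b)-\min F)/(\lambda\delta-\rho)$, where $\rho=\|B^\top Qz\|_{G,\infty}/p$.

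**A Statistical Analysis.** Now let $\Psi$ be random, with entries bounded by $c$ in absolute value. We say that the noise has level $\sigma$ if, for every $(i,\ell)$ and every $v\in\mathbb R^p$,

$$\mathbb E[(v^\top\varepsilon)^2\mid A,B]\le\sigma^2\|v\|^2.$$

We call it sub-Gaussian if also $\mathbb E[\exp(v^\top\varepsilon)\mid A,B]\le\exp(\sigma^2\|v\|^2/2)$. Both conditions cover the Gaussian noise in [11, Appendix B], understood as independent of the regressors. They also cover conditionally independent, centered entries bounded by $\sigma$.

Fix $0<\eta<1/n$, since the claims are empty for larger $\eta$. We call $p$ *sufficiently large* if, with probability at least $1-\eta$,

$$\kappa(M-\mathbb EM)\le\delta\quad\text{and}\quad\|H-\mathbb EH\|_{G,\infty}\le l/2\qquad\text{for all }(i,\ell).\tag{4}$$

These are the margins left by the hypotheses of Theorem 2 of [11], which we now state.

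**Theorem 2.** *Let $\delta\in(0,1)$ and $l>0$, and suppose $\kappa(\mathbb EM)\le1-2\delta$ and $\|\mathbb EH\|_{G,\infty}\le l/2$ for all $(i,\ell)$. Let the noise have level $\sigma$, let $p$ be sufficiently large, and put $\tau=c\sigma\sqrt{n/(p\eta)}$. Suppose that:*

*(i) $\lambda>\tau/\delta$;*

*(ii) for every $i$ there are $\ell$, $t$, and $j\ne i$ in the cluster of $i$ with $\lambda<|\bar\beta^{i\ell}_{jt}|/l-\tau$.*

*Then the additive subspace detection property holds with probability*

*(a) at least $1-q^2n\eta$;*

*(b) at least $1-n\eta$, if the noise is sub-Gaussian and $6q\eta\log(n/\eta)\le n$.*

Appendix B contains the proof.

*Remark 3.* In [11], $n$ counts columns in the lemmas and points in the theorem. Part (a), after replacing $\eta$ by $\eta/q$, is exactly the printed bound with $n$ read as the number of columns $nq$. Part (b) is the printed bound with $n$ read as the number of points. Its side condition holds for every $\eta<1/n$ once $q\le n^2/(12\log n)$, for instance when $n=100$ and $q\le180$. Example 4 shows that the printed bound fails at $q=400n^2$. We do not settle the range in between.

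*Remark 4.* No assumption on the dependence between rows is stated in [11], and without one the theorem is false (Example 3). Condition (4) does not require independence. It does hold for all large $p$ if the rows are i.i.d. from a fixed law and $\mathbb EH$ is finite for some number of rows $p_0$.

To see this, note that $H$ and $M$ then converge almost surely to constants by the law of large numbers. Take $m=\lfloor p/p_0\rfloor$ disjoint blocks of $p_0$ rows, with corresponding matrices $H_1,\dots,H_m$. Since $H^{-1}\succeq\frac1{2m}\sum_rH_r^{-1}$, convexity of the trace of the inverse gives $\operatorname{tr}H\le\frac2m\sum_r\operatorname{tr}H_r$. Hence $H$ is uniformly integrable, and so is $M=H(A^\top B/p)$. Both therefore converge in $L^1$, which gives (4).

## 4 Examples

These examples explain the corrections and are not used in the proofs. They rely on the fact that the residual $r$ of a minimizer of $F$ satisfies

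$$\|[A,B]^\top r\|_{G,\infty}\le p\lambda.\tag{5}$$

Otherwise, a short step in one group would lower the loss by more than it raises the penalty.

### 4.1 Deterministic Designs

**Example 1 (the norm).** Let $q=1$, $p=4$ and $u=e_1+e_2+e_3$. One cluster consists of $e_1,e_2,e_3,u$, and the other of two copies of $v=0.4u+2e_4$. The noise is zero, so (i) and (ii) hold for all small $\lambda>0$. Every $M$ has absolute row sums at most $0.8$. For $z=u$, however, the minimizer of $F(\cdot,0)$ has residual $r=p\lambda u$, and $v^\top r=1.2p\lambda$. By (5), detection fails.

More generally, suppose $\kappa(M)>1$. By duality there is a vector $u$ whose groups all have norm one and for which $\|M^\top u\|_{G,\infty}>1$. Take the response $z=A(u+\lambda Hu)$. Then $Qz=0$, the minimizer of $F(\cdot,0)$ is $u$, and its residual satisfies $B^\top r=p\lambda M^\top u$, violating (5). By rescaling $B$, we conclude that any norm for which Lemma 1(a) of [11] is true must be at least $\kappa$.

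**Example 2 (the index $j$).** Let $q=2$ and let the blocks $\Psi_i$ be mutually orthogonal. Within each block, take two linearly independent, non-orthogonal columns. Let $\bar a$ be the least squares coefficients. Then $M$, $B^\top Qz$ and $A^\top\varepsilon$ vanish, and the inequality in (ii) holds with $j=i$ for small $\lambda$. Yet $w_{ij}=0$ for all $j\ne i$.

### 4.2 Random Designs

**Example 3 (concentration).** Let $q=1$. One cluster consists of two copies of the all-ones vector $\mathbf 1$. The other consists of two copies of $\zeta(2\cdot\mathbf 1+e_1-e_2)$, where $\zeta$ is a uniform random sign. Then $\mathbb EM=0$, and all hypotheses of Theorem 2 except (4) hold with $\sigma=0$, $\delta=1/2$, $l=2$ and $\lambda=1/4$. For $z=\mathbf 1$, the minimizer of $F(\cdot,0)$ has residual $\lambda\mathbf 1$, which violates (5). Detection fails for every $p\ge2$.

**Example 4 (large $q$).** Let $n\ge4$ be even, let the clusters be $\{1,2\},\{3,4\},\dots$, and let $q=400n^2$. Independently for each row, cluster $\{i,j\}$ and index $\ell$, draw the entries $(x,y)$ of $(\psi_{i\ell},\psi_{j\ell})$ with density $(1+xy)/4$ on $[-1,1]^2$. The marginals are uniform and $\mathbb E[x\mid y]=y/3$. So (1) holds with the single coefficient $\bar\beta^{i\ell}_{j\ell}=1/3$, with $c=1$, and with sub-Gaussian noise bounded by $\sigma=4/3$.

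A diagonal entry of $H$ equals $p/d^2$, where $d$ is the distance of one column of $A$ from the span of the others. That column has conditional density at most one on the cube, so $\mathbb EH$ is finite once the span has codimension at least three. Remark 4 now gives (4) for large $p$, and $\|\mathbb EH\|_{G,\infty}\to9/2$. Also $\mathbb EM=0$, because $B$ is centered and independent of $A$. Thus the design hypotheses and conditions (i) and (ii) hold for large $p$ with

$$\delta=\tfrac12,\qquad l=10,\qquad\eta=\tfrac1{2n},\qquad\lambda=4n/\sqrt p.$$

For $z=\psi_{11}$, let $r$ be the residual of the minimizer of $F(\cdot,0)$. It is independent of $\Psi_3$, and $\|r\|^2/p\ge\|Qz\|^2/p\to8/27>1/4$. Given $r$, the quantity $\|\Psi_3^\top r\|^2$ is a sum of $q$ independent terms with mean $\mu=\|r\|^2/3$ and variance at most $2\mu^2$. By Chebyshev's inequality, with probability at least $1-8/q-o(1)$ it exceeds $qp/24>p^2\lambda^2$. By (5), detection has probability at most $8/q+o(1)$, whereas $1-n\eta=1/2$.

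## 5 Conclusions

SASC avoids wrong clusters because the exchange saves at least $\lambda\delta\|b\|_{G,2}$ in penalty and costs at most $\rho\|b\|_{G,2}$ in fit. Condition (i) says precisely that the saving is larger. Condition (ii) keeps one correct coefficient away from zero, and a tail bound verifies both conditions in the stochastic model.

## A Proof of Theorem 1

We first treat a single regression, in the notation of §3.1.

**Lemma 1.** *Suppose $\kappa(M)\le1-\delta$, and put $\rho=\|B^\top Qz\|_{G,\infty}/p$.*

*(a) For all $a$ and $b$,*
$$F(a,b)-F(a+Mb,0)\ge(\lambda\delta-\rho)\|b\|_{G,2}.$$

*(b) If $\hat a$ minimizes $F(\cdot,0)$, then for every coordinate $s$,*
$$|\hat a_s-\bar a_s|\le\|H\|_{G,\infty}\big(\lambda+\|A^\top\varepsilon/p\|_{G,\infty}\big).$$

*Proof.* (a) Let $r=z-A(a+Mb)$. By (3), the residual at $(a,b)$ is $r-QBb$, and $Qr=Qz$. Expanding the square gives

$$\|r-QBb\|^2-\|r\|^2\ge-2\langle B^\top Qz,b\rangle\ge-2p\rho\|b\|_{G,2}.$$

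The triangle inequality gives

$$\|a\|_{G,2}+\|b\|_{G,2}-\|a+Mb\|_{G,2}\ge\|b\|_{G,2}-\|Mb\|_{G,2}\ge\delta\|b\|_{G,2}.$$

Add these two inequalities with weights $1/(2p)$ and $\lambda$.

(b) Let $h=He_s$, so that $A^\top Ah/p=e_s$. For every real $\theta$,

$$0\le F(\hat a+\theta h,0)-F(\hat a,0)\le\theta\big(\hat a_s-\bar a_s-\langle h,A^\top\varepsilon/p\rangle\big)+\tfrac12\theta^2h_s+\lambda|\theta|\,\|h\|_{G,2}.$$

Divide by $|\theta|$ and let $\theta\to0$ from each side. This yields $|\hat a_s-\bar a_s-\langle h,A^\top\varepsilon/p\rangle|\le\lambda\|h\|_{G,2}$. Since $H$ is symmetric, $\|h\|_{G,2}\le\|H\|_{G,\infty}$, and the bound follows. ∎

*Proof (of Theorem 1).* Condition (i) says $\lambda\delta>\rho$. By Lemma 1(a), every minimizer of every regression has $b=0$, so $w_{ij}=0$ across clusters. For the indices in condition (ii), Lemma 1(b) gives $|\hat\beta^{i\ell}_{jt}-\bar\beta^{i\ell}_{jt}|<|\bar\beta^{i\ell}_{jt}|$. Hence $\hat\beta^{i\ell}_{jt}\ne0$ and $w_{ij}\ne0$. ∎

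## B Proof of Theorem 2

*Proof.* For each $(i,\ell)$, put $\xi^{i\ell}=\frac1p[A,QB]^\top\varepsilon$. Let $\mathcal E$ be the event that $\|\xi^{i\ell}\|_{G,\infty}\le\tau$ for all $(i,\ell)$.

When (4) holds, $\kappa(M)\le1-\delta$ and $\|H\|_{G,\infty}\le l$. If $\mathcal E$ holds too, then so do both conditions of Theorem 1, because $Qz=Q\varepsilon$. Detection therefore fails with probability at most $\eta+\mathbb P(\mathcal E^c)$. We may assume $\sigma>0$, since otherwise $\mathcal E$ holds almost surely.

There are $nq(nq-1)$ entries in all the vectors $\xi^{i\ell}$ together. Each has the form $v^\top\varepsilon/p$, where $v$ is determined by $(A,B)$ and $\|v\|\le c\sqrt p$.

(a) Each entry has second moment at most $c^2\sigma^2/p=\tau^2\eta/n$. Markov's inequality for the sum of their squares gives $\mathbb P(\mathcal E^c)\le q(nq-1)\eta\le q^2n\eta-\eta$.

(b) Put $\gamma=n/\eta>n^2\ge4$. The side condition says $\gamma\ge6q\log\gamma$, and in particular $\gamma\ge6q$. On $\mathcal E^c$, some entry exceeds $\tau/\sqrt q$ in absolute value. The Chernoff bound and a union bound give

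$$\mathbb P(\mathcal E^c)\le2n^2q^2e^{-\gamma/(2q)}\le2n^2q^2\gamma^{-3}=2n\eta\,(q/\gamma)^2\le n\eta/18\le n\eta-\eta.\qquad∎$$

## C Theorem 2 with the Response Column Kept

Unlike Theorem 1, the stochastic theorem is not vacuous when its design hypotheses are read literally, with the full block $X=\Psi_{T_k}$ and the row norm. Conclusions (a) and (b) hold under that reading as well.

Put $\Omega=(X^\top X/p)^{-1}$. In place of the hypotheses on $M$ and $H$, assume for each cluster only that $\|\mathbb E\Omega\|_{G,\infty}\le l/2$ and that $\Omega-\mathbb E\Omega\to0$ in probability as $p\to\infty$. For large $p$, with probability at least $1-\eta$, every cluster has $\|\Omega\|_{G,\infty}\le\omega:=3l/4$. We prove detection on the intersection of this event with $\mathcal E$, whose probability was bounded in Appendix B.

Implied constants below depend only on $n,q,c,l$. Note that $\tau\to0$, and that $H=O(1)$ because $A^\top A$ is a principal submatrix of $X^\top X$.

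*No wrong links.* Let $s=(i,\ell)$. The vector $X\Omega e_s$ is orthogonal to the columns of $A$, so it equals its image under $Q$:

$$X\Omega e_s=\Omega_{ss}Qz.\tag{6}$$

On $\mathcal E$ this gives $B^\top X\Omega e_s/p=O(\tau)$ for every $s$ in the cluster. Hence $B^\top X/p=O(\tau)$ and $M=O(\tau)$. For large $p$, Lemma 1(a) applies, and every minimizer has the form $(\hat a,0)$.

*A correct link.* Take the indices from condition (ii), and let $r=z-A\hat a$. We have $\langle A\hat a,r\rangle\ge0$, since otherwise shrinking $\hat a$ would lower $F$. Pairing (6) with $z$ gives $\|Qz\|^2=p/\Omega_{ss}$, so

$$\langle z,r\rangle\ge\|r\|^2\ge\|Qz\|^2\ge p/l.$$

Since $\langle z,\varepsilon\rangle=\|Qz\|^2+\langle HA^\top z/p,A^\top\varepsilon\rangle=\|Qz\|^2+O(p\tau)$, it follows that $|\langle z,\varepsilon\rangle|\le(1+O(\tau))\langle z,r\rangle$.

Row $(j,t)$ of $\Omega$ maps $X^\top r/p$ to $-\hat a_{jt}$ and $X^\top\varepsilon/p$ to $-\bar a_{jt}$. If $\hat a_{jt}=0$, the first identity and (5) give $|\Omega_{jt,s}|\langle z,r\rangle/p\le\omega\lambda$. The second then gives

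$$|\bar a_{jt}|\le(1+O(\tau))\,\omega\lambda+\omega\tau\le l(\lambda+\tau)$$

for large $p$, contradicting (ii). ∎
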